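# A Short Utility Proof for Differentially Private Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangold, Bellet, Salmon and Tommasi bounded the excess risk of Differentially Private proximal Coordinate Descent (DP-CD) for convex and strongly convex composite objectives. The difficulty in their analysis is that the update depends nonlinearly on the privacy noise, while the step sizes are too large for the usual completion of the square. We remove this difficulty by doubling the weight of the objective in the standard potential function. The theorem then follows from one deterministic scalar inequality. The proof uses no noiseless copy of the update, no non-expansiveness of the proximal operator, and no full-dimensional auxiliary step.

## 1 Introduction

Many learning tasks on sensitive data amount to solving, under differential privacy, a composite empirical risk minimization problem

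$$
w^*\in\operatorname*{arg\,min}_{w\in\mathbb R^p}\big\{F(w)=f(w)+\psi(w)\big\},\qquad f(w)=\frac1n\sum_{i=1}^n\ell(w;d_i),\qquad \psi(w)=\sum_{j=1}^p\psi_j(w_j).
$$

The records $d_i$ lie in a universe $\mathcal X$, the loss is convex and smooth, and the convex regularizer may be nonsmooth. The DP-CD algorithm of Mangold et al. (2022) repeatedly draws a coordinate $j$, adds Gaussian noise to the partial derivative $\nabla_jf$, and takes a proximal step. Its step size is $1/M_j$, where $M_j$ is the smoothness constant of that coordinate. Their main result (Theorem 3.3 therein) bounds the expected excess risk of this algorithm.

Any analysis must control the product of the noise and the displacement it causes. With shorter steps, the standard calculation leaves a negative multiple of the squared displacement, which absorbs this product (Dang and Lan, 2015). At step size $1/M_j$, that term vanishes. Mangold et al. therefore introduce the update that would have occurred without noise, and compare the two updates through the non-expansiveness of the proximal operator.

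We show that the negative square can be restored without changing the algorithm. It suffices to measure progress by

$$
\Phi(w)=2\big(F(w)-F(w^*)\big)+\frac12\sum_{j=1}^pM_j(w_j-w_j^*)^2. \tag{1}
$$

This is the potential of Nesterov (2012) and Lu and Xiao (2015), except for the leading factor $2$.

Our contributions are as follows.

1. We bound the change of $\Phi$ in one update, for every value of the noise, by adding two instances of the proximal optimality condition and completing a square.
2. We deduce both parts of the utility theorem, for the same algorithm, step sizes and noise calibration.

Section 2 fixes the notation. Section 3 states the guarantees and compares our argument with earlier ones. Section 4 discusses related work, and Section 5 concludes. Appendix A verifies privacy, and Appendix B contains the entire utility proof. Appendix C gives optional refinements.

## 2 Preliminaries

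**Norms.** For $M=\operatorname{diag}(M_1,\dots,M_p)$ with positive entries, we write $\|w\|_M^2=\sum_jM_jw_j^2$ and $\|w\|_{M^{-1}}^2=\sum_jw_j^2/M_j$. The standard basis is $e_1,\dots,e_p$.

**Regularity assumptions.** Each $\ell(\cdot;d)$ is convex and differentiable. Each $\psi_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, so box constraints are allowed. We fix a minimizer $w^*$ of $F$ and denote the excess risk by

$$G(w)=F(w)-F(w^*)\ge0.$$

*Component Lipschitzness.* The loss is $L$-component-Lipschitz, with $L_1,\dots,L_p>0$, if $|\ell(w+te_j;d)-\ell(w;d)|\le L_j|t|$ for all $w,t,j,d$. Letting $t\to0$ gives $|\nabla_j\ell(w;d)|\le L_j$.

*Component smoothness.* The function $f$ is $M$-component-smooth if $f(w)\le f(v)+\langle\nabla f(v),w-v\rangle+\frac12\|w-v\|_M^2$ for all $v,w$. Our descent lemma needs this only along the axes:

$$
f(w+te_j)\le f(w)+t\nabla_jf(w)+\tfrac{M_j}{2}t^2. \tag{2}
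$$

*Strong convexity.* The objective is $\mu_M$-strongly convex with respect to $\|\cdot\|_M$ if $F-\frac{\mu_M}2\|\cdot\|_M^2$ is convex. Since $0\in\partial F(w^*)$, this implies

$$
\tfrac12\|w-w^*\|_M^2\le G(w)/\mu_M. \tag{3}
$$

Convexity, the gradient bound, (2) and (3) are only applied on $\operatorname{dom}\psi$.

**Differential privacy (DP).** A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one record.

## 3 Differentially Private Coordinate Descent

### 3.1 The Algorithm

Recall that $\operatorname{prox}_\phi(z)=\arg\min_v\{\frac12(v-z)^2+\phi(v)\}$.

> **Algorithm 1** (DP-CD, Mangold et al., 2022).
>
> **Input:** noise scales $\sigma_1,\dots,\sigma_p$; initial point $\bar w^0\in\operatorname{dom}\psi$; integers $T,K$.
>
> For $t=0,\dots,T-1$:
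>
> 1. Set $\theta^0=\bar w^t$.
> 2. For $k=0,\dots,K-1$, draw a fresh uniform $j\in\{1,\dots,p\}$ and a fresh $\eta\sim\mathcal N(0,\sigma_j^2)$. Obtain $\theta^{k+1}$ from $\theta^k$ by replacing coordinate $j$ with
> $$\operatorname{prox}_{\psi_j/M_j}\Big(\theta_j^k-\frac{\nabla_jf(\theta^k)+\eta}{M_j}\Big).$$
> 3. Set $\bar w^{t+1}=\frac1K\sum_{k=1}^K\theta^k$.
>
> **Return** $w_{priv}=\bar w^T$.

If $K=0$, the algorithm returns $\bar w^0$. All iterates lie in $\operatorname{dom}\psi$.

### 3.2 Privacy Guarantees

As in the original analysis, the parameters $M,T,K$ and $\bar w^0$ are treated as public.

**Theorem 3.1** (Mangold et al., 2022, Theorem 3.1). *Let the loss be $L$-component-Lipschitz, $0<\epsilon\le1$ and $0<\delta<1/3$. Algorithm 1 is $(\epsilon,\delta)$-DP when*

$$\sigma_j^2=\frac{12L_j^2TK\log(1/\delta)}{n^2\epsilon^2}\qquad\text{for all }j.$$

This is standard Gaussian composition, and Appendix A includes the calculation. The utility proof depends on the calibration only through

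$$
\|\sigma\|_{M^{-1}}^2=12\,TK\nu^2,\qquad\text{where}\qquad\nu=\frac{\|L\|_{M^{-1}}\sqrt{\log(1/\delta)}}{n\epsilon}. \tag{4}
$$

### 3.3 Utility Guarantees

We state the main theorem with explicit constants and integer iteration counts. The notation $\widetilde O$ hides logarithmic factors.

**Theorem 3.2** (Mangold et al., 2022, Theorem 3.3). *Let the loss be convex and $L$-component-Lipschitz, let $f$ be $M$-component-smooth, and let $\psi$ be convex and separable. Run Algorithm 1 with $\epsilon,\delta,\sigma$ as in Theorem 3.1.*

1. *Let $R_M=\max\big(\sqrt{G(\bar w^0)},\|\bar w^0-w^*\|_M\big)$, which equals $\|\bar w^0-w^*\|_M$ when $\psi=0$. For $T=1$ and $K=\lfloor\sqrt p\,R_M/(2\nu)\rfloor$,*

$$
\mathbb E\,G(w_{priv})\le22\,\frac{\sqrt{p\log(1/\delta)}}{n\epsilon}\,\|L\|_{M^{-1}}R_M.
$$

2. *Let $F$ be $\mu_M$-strongly convex with respect to $\|\cdot\|_M$. For $K=\lceil2p(2+1/\mu_M)\rceil$ and $T=\big\lceil\log_2\big(2+G(\bar w^0)/(K\nu^2)\big)\big\rceil$,*

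$$
\mathbb E\,G(w_{priv})\le49\,TK\nu^2=\widetilde O\bigg(\Big(1+\frac1{\mu_M}\Big)\frac{p\log(1/\delta)}{n^2\epsilon^2}\,\|L\|_{M^{-1}}^2\bigg).
$$

*Sketch of Proof.* (Complete proof in Appendix B.) Suppose that coordinate $j$ of $\theta$ is updated with noise $\eta$ and moves by $u$. Let $r_j=w_j^*-\theta_j$ and $h_j(t)=t\nabla_jf(\theta)+\psi_j(\theta_j+t)-\psi_j(\theta_j)$. Testing the optimality of $u$ against $0$ and $r_j$ gives

$$
\Phi(\theta+ue_j)-\Phi(\theta)\le h_j(r_j)+\eta r_j-2\eta u-\tfrac{M_j}2u^2\le h_j(r_j)+\eta r_j+\frac{2\eta^2}{M_j}.
$$

The last expression does not contain $u$, and convexity gives $\sum_jh_j(r_j)\le-G(\theta)$. The expected change of $\Phi$ is thus at most $(2\|\sigma\|_{M^{-1}}^2-G(\theta))/p$. Summing over one inner loop proves the first part. Under strong convexity, $\Phi\le(2+1/\mu_M)G$, so each inner loop halves the excess risk up to the noise term. ∎

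**Remark 3.3.** Mangold et al. also obtain the factor $1+1/\mu_M$ in their proof. Their statement abbreviates it to $O(1/\mu_M)$, which presumes $\mu_M=O(1)$. Appendix C.1 shows that the error bound with $1/\mu_M$ alone holds for large $\mu_M$ as well.

### 3.4 Comparison with Earlier Proofs

The original proof (Lemmas C.1, C.3 and C.4 of Mangold et al.) assembles the $p$ possible updates into one vector. It splits the expected objective into fractions $1/p$ and $(p-1)/p$, and divides the first fraction into a descent term and a noise term. The descent term is converted back into an expectation over coordinates. The noise term is split again around the noiseless update and bounded by non-expansiveness. In our proof, the only update that appears is the one actually performed, and it is eliminated before any expectation is taken.

**Table 1.** Analyses of randomized coordinate descent on convex objectives.

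| Analysis | Regularizer | Step size | Treatment of the noise |
|---|---|---|---|
| Lu and Xiao (2015) | Separable | $1/M_j$ | No noise |
| Dang and Lan (2015) | Separable | $\le1/(2\max_jM_j)$ | Completing a square |
| Mangold et al. (2022) | Separable | $1/M_j$ | Noiseless update and non-expansiveness |
| Maranjyan et al. (2024) | None | $1/M_j$ | Update is linear in the noise |
| This paper | Separable | $1/M_j$ | Completing a square |

To see why the weight in (1) matters, replace $2$ by $c\ge1$. The same calculation bounds the change of the potential by

$$
h_j(r_j)+\eta r_j-c\,\eta u-\tfrac{c-1}2M_ju^2.
$$

For the standard weight $c=1$, this is unbounded in $u$, so one must study how $u$ depends on $\eta$. For $c>1$, the last two terms sum to at most $c^2\eta^2/(2(c-1)M_j)$ for every $u$. This bound is smallest at $c=2$.

The price is a factor of at most $2$ in the inner-loop bound, which does not affect the theorem's asymptotic statement. Appendix C.2 shows how to recover this factor.

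## 4 Related Work

**Private coordinate descent.** Algorithm 1 and both theorems are due to Mangold et al. (2022). We also follow their passage from the inner-loop bound to the two utility bounds. Their lower bounds are a separate result, which we do not revisit. Maranjyan et al. (2024) extend DP-CD to random blocks and nonuniform sampling when $\psi=0$.

**Coordinate descent.** The potential $G+\frac12\|\cdot-w^*\|_M^2$, with its expected decrease of $G/p$, comes from Nesterov (2012). Lu and Xiao (2015) extended it to composite problems. Comparing a proximal step with a point between the iterate and a minimizer is classical (see Richtárik and Takáč, 2014), and our two test points amount to using the midpoint. Adding a multiple of the sufficient-decrease inequality is also a familiar way to handle noiseless steps between $1/M_j$ and $2/M_j$, a range treated by Salzo and Villa (2022). Our observation is that this spare decrease pays for the noise at step size $1/M_j$. We are not aware of an earlier analysis of noisy proximal coordinate descent that uses it in this way.

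**Stochastic proximal methods.** Absorbing noise into a negative square is standard for short steps (Lan, 2012; Dang and Lan, 2015). The resulting bounds contain a factor $1/(1-\gamma M_j)$ for step size $\gamma$, and so exclude Algorithm 1. Comparison with a noiseless update appears, for example, in Xiao and Zhang (2014). For full-gradient updates, Condat and Richtárik (2026) obtain exact last-iterate bounds from a pointwise inequality on the Moreau envelope. Like ours, their inequality has one term linear and one term quadratic in the noise. It is proved by a longer interpolation certificate.

## 5 Conclusion and Discussion

After one change of weight in the potential, the utility of DP-CD follows from smoothness, convexity and the optimality condition of a scalar proximal step. The utility argument uses only the mean and variance of the noise. Adjusting the weight extends it to step sizes $\gamma/M_j$ for every $0<\gamma<2$ (Appendix C.3). Since the descent lemma holds for arbitrary gradient errors, it may also help in studying the bias caused by clipping.

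## Appendix A. Proof of Theorem 3.1

Following Mangold et al., we use three facts about Rényi differential privacy (RDP) of order $\alpha>1$ (Mironov, 2017, Corollary 3 and Propositions 1 and 3).

- Adding $\mathcal N(0,\sigma^2)$ to a query of sensitivity $s$ is $(\alpha,\alpha s^2/(2\sigma^2))$-RDP.
- At a fixed order, RDP parameters add under adaptive composition.
- An $(\alpha,\rho)$-RDP algorithm is $\big(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP.

Let $b=\log(1/\delta)>1$. Condition on the sequence of coordinates, which is independent of the data. The output is a function of $TK$ noisy partial derivatives, and $\nabla_jf$ has sensitivity at most $2L_j/n$. The algorithm is therefore $(\alpha,\alpha\epsilon^2/(6b))$-RDP. Taking $\alpha=1+2b/\epsilon$ gives $(\epsilon',\delta)$-DP with

$$
\epsilon'=\frac{\epsilon^2}{6b}+\frac\epsilon3+\frac\epsilon2\le\epsilon.
$$

Averaging over the sequence of coordinates preserves the DP inequality. ∎

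## Appendix B. Proof of Utility (Theorem 3.2)

### B.1 Descent Lemma

Recall that $\Phi=2G+\frac12\|\cdot-w^*\|_M^2$. For $\theta\in\operatorname{dom}\psi$, set

$$
r_j=w_j^*-\theta_j,\qquad h_j(t)=t\nabla_jf(\theta)+\psi_j(\theta_j+t)-\psi_j(\theta_j).
$$

Each $h_j$ is convex, and $h_j(0)=0$.

**Lemma B.1.** *Let $\theta^+$ result from updating coordinate $j$ of $\theta$ with any noise value $\eta\in\mathbb R$. Then*

$$
\Phi(\theta^+)-\Phi(\theta)\le h_j(r_j)+\eta r_j+\frac{2\eta^2}{M_j}.
$$

*Proof.* Write $h,r,m$ for $h_j,r_j,M_j$, and let $\theta^+=\theta+ue_j$. By the definition of the proximal operator, $u$ minimizes $h(t)+\eta t+\frac m2t^2$. Thus $-(\eta+mu)$ is a subgradient of $h$ at $u$, that is,

$$
h(u)\le h(t)+(\eta+mu)(t-u)\qquad\text{for all }t. \tag{5}
$$

Adding the cases $t=0$ and $t=r$ gives $2h(u)\le h(r)+(\eta+mu)(r-2u)$. By (2), we also have $G(\theta^+)-G(\theta)\le h(u)+\frac m2u^2$. Hence

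$$
\begin{aligned}
\Phi(\theta^+)-\Phi(\theta)
&\le2h(u)+mu^2+\tfrac m2\big((u-r)^2-r^2\big)\\
&\le h(r)+\eta r-2\eta u-\tfrac m2u^2\\
&=h(r)+\eta r+\frac{2\eta^2}m-\frac m2\Big(u+\frac{2\eta}m\Big)^2.
\end{aligned}
$$

Dropping the last term proves the lemma. ∎

### B.2 Convergence Lemma

**Lemma B.2.** *For $K\ge1$, each inner loop of Algorithm 1 satisfies*

$$
\mathbb E\big[G(\bar w^{t+1})\mid\bar w^t\big]\le\frac pK\,\Phi(\bar w^t)+2\|\sigma\|_{M^{-1}}^2.
$$

*Proof.* At any $\theta\in\operatorname{dom}\psi$, the convexity of $f$ gives

$$
\sum_{j=1}^ph_j(r_j)=\langle\nabla f(\theta),w^*-\theta\rangle+\psi(w^*)-\psi(\theta)\le-G(\theta). \tag{6}
$$

Given the past and $j$, the noise has mean $0$ and variance $\sigma_j^2$. Average Lemma B.1 over $\eta$, then over $j$, then over $\theta^k$. With all expectations conditional on $\bar w^t$, we get

$$
\mathbb E\,G(\theta^k)+p\,\mathbb E\,\Phi(\theta^{k+1})\le p\,\mathbb E\,\Phi(\theta^k)+2\|\sigma\|_{M^{-1}}^2. \tag{7}
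$$

All terms are nonnegative, and hence finite by induction on $k$. Summing (7) and using $0\le G\le\Phi$ yields

$$
\sum_{k=1}^K\mathbb E\,G(\theta^k)\le\sum_{k=0}^{K-1}\mathbb E\,G(\theta^k)+p\,\mathbb E\,\Phi(\theta^K)\le p\,\Phi(\bar w^t)+2K\|\sigma\|_{M^{-1}}^2.
$$

Divide by $K$ and use the convexity of $G$. ∎

### B.3 Convex Case

Let $a=\sqrt p\,R_M/(2\nu)$, so that $K=\lfloor a\rfloor$. If $a\ge1$, then $a/2\le K\le a$. Since $\Phi(\bar w^0)\le\frac52R_M^2$, Lemma B.2 and (4) give

$$
\mathbb E\,G(w_{priv})\le\frac{5pR_M^2}{2K}+24K\nu^2\le(10+12)\sqrt p\,R_M\nu.
$$

If $a<1$, the output is $\bar w^0$, and $G(\bar w^0)\le R_M^2\le2R_M\nu/\sqrt p$ is already within the bound.

Finally, if $\psi=0$, then $\nabla f(w^*)=0$. Component smoothness gives $G(\bar w^0)\le\frac12\|\bar w^0-w^*\|_M^2$, so $R_M=\|\bar w^0-w^*\|_M$. ∎

### B.4 Strongly Convex Case

By (3) and the choice of $K$, we have $\Phi\le(2+1/\mu_M)G\le\frac K{2p}G$. Lemma B.2 and (4) give

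$$
\mathbb E\,G(\bar w^{t+1})\le\tfrac12\,\mathbb E\,G(\bar w^t)+24TK\nu^2.
$$

The choice of $T$ ensures $T\ge1$ and $2^{-T}G(\bar w^0)\le K\nu^2$. Iterating, we conclude that

$$
\mathbb E\,G(w_{priv})\le2^{-T}G(\bar w^0)+48TK\nu^2\le49TK\nu^2.
$$

This completes the proof of Theorem 3.2. ∎

## Appendix C. Refinements

Nothing in this appendix is needed for Theorem 3.2. We keep the notation of Lemma B.1. The summation in Lemma B.2 applies to any potential that is at least $G$ and satisfies an inequality of the form (7), so only the one-step bounds need to be checked.

### C.1 Large Strong Convexity Parameters

Suppose that $\mu_M\ge2$, and let $q(t)=h(t)+\frac m2t^2$. Up to an affine function, $q$ is the sum of $F(\theta+te_j)$ and $\frac m2t^2-f(\theta+te_j)$. The second function is convex, because (2) places it above its tangents. Thus $q$ is $\mu_Mm$-strongly convex. Since $u$ minimizes $q(t)+\eta t$,

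$$
G(\theta^+)-G(\theta)\le q(u)\le q(r)+\eta(r-u)-\tfrac{\mu_Mm}2(r-u)^2\le q(r)+\frac{\eta^2}{2\mu_Mm}.
$$

By (6) and (3), the values $q(r)$ sum over the coordinates to at most $-G(\theta)+G(\theta)/\mu_M\le-G(\theta)/2$. So (7) holds with potential $2G$ and noise term $\|\sigma\|_{M^{-1}}^2/\mu_M$.

Take $K=4p$ and $T=\lceil\log_2(2+\mu_MG(\bar w^0)/(K\nu^2))\rceil$. The recursion of Appendix B.4 then gives

$$
\mathbb E\,G(w_{priv})\le\frac{25\,TK\nu^2}{\mu_M}=\widetilde O\bigg(\frac{p\log(1/\delta)}{n^2\epsilon^2}\,\frac{\|L\|_{M^{-1}}^2}{\mu_M}\bigg).
$$

For $\mu_M<2$, Theorem 3.2 already gives this rate.

### C.2 The Original Constants

The factor $2$ can be recovered by reinstating the noiseless update of Mangold et al. Let $u_0$ be the displacement when $\eta=0$. Adding (5) at $t=u_0$ to its noiseless version at $t=u$ gives $m(u-u_0)^2\le\eta(u_0-u)$, so $|u-u_0|\le|\eta|/m$. For $\Psi=G+\frac12\|\cdot-w^*\|_M^2$, inequality (5) at $t=r$ now yields

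$$
\Psi(\theta^+)-\Psi(\theta)\le h(u)+mu(u-r)\le h(r)+\eta(r-u)\le h(r)+\eta(r-u_0)+\frac{\eta^2}m.
$$

Since $u_0$ does not depend on $\eta$, averaging and summing give

$$
\mathbb E\big[G(\bar w^{t+1})\mid\bar w^t\big]\le\frac pK\,\Psi(\bar w^t)+\|\sigma\|_{M^{-1}}^2.
$$

This is exactly their Lemma C.4. It gives the bound $3pR_M^2/(2K)+12K\nu^2$ in the convex case. In the strongly convex case, it gives $2^{-T}G(\bar w^0)+24TK\nu^2$ whenever $K\ge2p(1+1/\mu_M)$. This second bound is what their recursion yields, although their appendix restates it with half the noise term.

### C.3 Longer Step Sizes

Use step sizes $\gamma/M_j$ with $0<\gamma<2$, so that (5) holds with $m=M_j/\gamma$. Set

$$
c=\frac2{2-\gamma},\qquad\Phi_\gamma=cG+\frac1{2\gamma}\|\cdot-w^*\|_M^2.
$$

Add (5) at $t=r$ to $c-1$ times (5) at $t=0$. Since $2c-c\gamma-1=1$, the calculation of Lemma B.1 becomes

$$
\Phi_\gamma(\theta^+)-\Phi_\gamma(\theta)\le h(r)+\eta r-c\,\eta u-\tfrac m2u^2\le h(r)+\eta r+\frac{c^2\eta^2}{2m}.
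$$

Therefore

$$
\mathbb E\big[G(\bar w^{t+1})\mid\bar w^t\big]\le\frac pK\,\Phi_\gamma(\bar w^t)+\frac{2\gamma}{(2-\gamma)^2}\|\sigma\|_{M^{-1}}^2.
$$

Both rates of Theorem 3.2 follow as before, with constants in the iteration counts and error bounds that depend only on $\gamma$.
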